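\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newcommand{\E}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof that Iterativity Can Harm the Strong Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary selects a $\mu$-fraction of a network as experts and misleads a $(1/2-\delta)$-fraction of them. Everybody else follows the majority of the adjacent experts. Alon et al.\ conjectured that iterating this rule never works against the adversary. Panagiotou and Reisser refuted this with a random graph, for $0<\mu<1/2$ and $1/6<\delta<1/2$. We give a short proof of their theorem, for the same graph and the same range of $\mu$ and $\delta$, in which one averaging argument replaces most of the computation. Independently, we show that two overlapping cliques with one pendant vertex form a counterexample for all $0<\mu,\delta<1/2$.
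\end{abstract}

\section{Introduction}

Few people try a new product before they have an opinion about it. Most rely on acquaintances who did, and so a poll of the whole population largely reflects the views of a small group of experts. Suppose that most experts are right, but that an adversary decides where in the social network the right ones and the wrong ones sit. Whether the poll can still be trusted then depends on the network, and on how far opinions travel in it.

\paragraph{A Model for Opinion Forming}
We work in the model of Alon, Feldman, Lev and Tennenholtz~\cite{Alon2015}, as formulated in~\cite{PR}. Fix $0<\mu,\delta<1/2$ and a graph on a set $V$ of $n$ vertices. The \emph{strong adversary}, who knows the graph, picks disjoint sets $\E_1,\E_0\subseteq V$ of \emph{experts} of sizes
$$|\E_1|=a:=(1/2+\delta)\mu n\qquad\text{and}\qquad |\E_0|=b:=(1/2-\delta)\mu n.$$
As in~\cite{PR}, such quantities are treated as integers. The vertices of $\E_1$ carry the label `1' (the truth) and those of $\E_0$ the label `0'. Each non-expert receives the label that is more frequent among its expert neighbours. If there is a tie, or no expert neighbour at all, it tosses a fair coin of its own.

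The adversary \emph{succeeds} if at least $n/2$ vertices end up with label `0'. The graph is \emph{robust} if, however the experts are picked, the adversary fails with high probability (whp), that is, with probability tending to $1$ as $n\to\infty$.

\paragraph{Iterative Dissemination}
In the \emph{iterative} variant, also from~\cite{Alon2015}, a vertex waits until it has a labeled neighbour. In the next round it takes the majority label of its labeled neighbours, tossing a coin in case of a tie, and it keeps this label for good. Alon et al.\ showed that iteration can help the strong adversary, for instance on a path, and they expected that it never does the opposite.

\begin{conjecture}[\cite{Alon2015}]\label{conj}
Robustness against the iterative strong adversary implies robustness against the non-iterative strong adversary.
\end{conjecture}

\paragraph{Related Results}
Sufficiently good expanders and sufficiently dense Erd\H{o}s--R\'enyi graphs are robust against the strong adversary~\cite{Alon2015}. Zehmakan~\cite{Zehmakan} studied the iterative process under several kinds of attack; he gave sufficient conditions for robustness in terms of expansion and degrees, and bounded the number of rounds. Conjecture~\ref{conj} was disproved by Panagiotou and Reisser~\cite{PR}. Theirs is the only earlier proof that we know of.

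\paragraph{Result}
We begin with the graph $G$ of~\cite{PR}. Put
$$q:=\frac ba=\frac{1/2-\delta}{1/2+\delta}$$
and let $0<\varepsilon_1<1-q$, $0<\varepsilon_2<q$ and $0<d<(1-\mu-2\delta\mu)/3$. Split $V$ into five parts $I,J,O,P,D$ with
$$|I|=a,\qquad |O|=b,\qquad |I|+|J|=|O|+|P|=(1-d)n/2,\qquad |D|=dn.$$
The vertices of $D$ are leaves, attached to fixed distinct vertices of $J$; the bound on $d$ makes this possible. Distinct vertices $u,v\notin D$ are joined independently with probability
$$p_{uv}=\begin{cases}
q+\varepsilon_1&\text{if one lies in $J$ and the other in $I\cup P$,}\\
q-\varepsilon_2&\text{if one lies in $I$ and the other in $P$,}\\
1&\text{otherwise.}
\end{cases}$$
Our main purpose is a short proof of the following theorem.

\begin{theorem}[{\cite[Thm.~1.2]{PR}}]\label{main}
Let $0<\mu<1/2$ and $1/6<\delta<1/2$. One can choose $\varepsilon_1,\varepsilon_2,d>0$ so that whp $G$ is robust against the iterative strong adversary and is not robust against the non-iterative one.
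\end{theorem}

The difficult half is robustness. The proof in~\cite{PR} records how many experts of each kind lie in each part. From these ten numbers it computes the vote in each of $I,J,O,P$, up to exceptional sets, and then compares the resulting expressions in two case distinctions.

We avoid these computations. The condition $\delta>1/6$ says that $q<1/2$, so we may take $r:=q+\varepsilon_1\le 1/2$. Then an expert outside $D$ is seen with probability at least $r$ from $J$, from $O$, and \emph{on average} from $I$ and $P$. Since $ra>b$ and $D$ is small, this outvotes all of $\E_0$, wherever the experts are. So $J$, $O$ and one of $I,P$ side with the truth. It remains to check, by one more inequality, that the adversary cannot have both $P$ and half of $D$. These two intermediate goals come from~\cite{PR}, as does the attack in the non-iterative setting. What is new is the averaging argument, together with the reduction to expected votes by a single one-sided estimate.

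If the aim is only to refute Conjecture~\ref{conj}, the graph can be simplified too. Let $H$ have the vertex set $A\,\dot\cup\,B\,\dot\cup\,C\,\dot\cup\,\{x\}$ of size $n$, where
$$|A|=a-b+2\qquad\text{and}\qquad |B|=\lceil n/2\rceil-b-1.$$
Its edges are those of the two cliques $A\cup C$ and $B\cup C$, and one edge from $x$ to a vertex $y\in A$.

\begin{theorem}\label{explicit}
Let $0<\mu,\delta<1/2$ and let $n$ be large. On $H$, the non-iterative strong adversary can succeed with probability $1/2$, whereas the iterative strong adversary succeeds with probability at most $2^{-|B|}\le 2^{-n/4}$.
\end{theorem}

This provides the example for $\delta\le1/6$ that Panagiotou and Reisser expected to exist. It uses their idea of letting leaves decide an otherwise balanced vote. The proofs of the two theorems are independent of each other.

\section{Proof}

Throughout, $n$ is large. Given $\E_1$ and $\E_0$, the \emph{margin} of a non-expert $v$ with neighbourhood $N(v)$ is
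$$\Delta(v):=|N(v)\cap\E_1|-|N(v)\cap\E_0|.$$
In both models, $v$ is labeled `1' in the first round if $\Delta(v)>0$, and `0' if $\Delta(v)<0$. In a random graph with edge probabilities $p_{uv}\in[0,1]$ we also set
$$m(v):=\sum_{u\in\E_1}p_{uv}-\sum_{u\in\E_0}p_{uv}.$$
For fixed $\E_1,\E_0$ this is the expectation of $\Delta(v)$. Our first lemma allows us to work with $m$ alone, even though the adversary moves after seeing the graph.

\begin{lemma}\label{concentration}
Fix $\varepsilon>0$ and let $k=\lceil\varepsilon^{-2}\rceil$. In a random graph on $n$ vertices with independent edges, whp the following holds for all disjoint $\E_1,\E_0\subseteq V$: fewer than $k$ non-experts satisfy both $m(v)\ge\varepsilon n$ and $\Delta(v)\le0$.
\end{lemma}

The proof is a standard union bound, of the kind used for~\cite[Lem.~2.1]{PR}. It relies on Hoeffding's inequality, the only external result that we need.

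\begin{theorem}[{\cite[Thm.~2]{Hoeffding}}]\label{hoeffding}
Let $X$ be a sum of at most $n$ independent random variables, each with values in an interval of length $1$, and let $t>0$. Then each of the events $X\le\mathbb{E}[X]-t$ and $X\ge\mathbb{E}[X]+t$ has probability at most $e^{-2t^2/n}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{concentration}]
Fix $\E_1,\E_0$ and $k$ non-experts with $m(v)\ge\varepsilon n$; there are at most $3^nn^k$ ways to do so. The $k$ margins depend on disjoint sets of vertex pairs and are thus independent. By Theorem~\ref{hoeffding}, they are all non-positive with probability at most $e^{-2\varepsilon^2nk}\le e^{-2n}$. Finally, $3^nn^ke^{-2n}\to0$.
\end{proof}

We turn to $G$. Let $0<\mu<1/2$ and $1/6<\delta<1/2$. Then $0<q<1/2$, so we can choose, in this order, positive constants
\begin{equation}\label{parameters}
\varepsilon_1\le\frac12-q,\qquad
d<\min\left\{\frac{\varepsilon_1\mu}{2},\,\frac{1-2\mu}{3}\right\},\qquad
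\varepsilon_2<\min\left\{q,\,\Big(\frac12-q\Big)\frac d4\right\}.
\end{equation}
They lie in the ranges required in the definition of $G$. Theorem~\ref{main} therefore follows from the next two lemmas.

\begin{lemma}\label{robust}
Under~\eqref{parameters}, whp $G$ is such that the iterative strong adversary fails for every choice of experts and every outcome of the coin tosses.
\end{lemma}

\begin{proof}
Assume that $G$ has the property in Lemma~\ref{concentration} with $\varepsilon=\varepsilon_2$, and consider any choice of experts. Call a non-expert $v$ \emph{safe} if $m(v)\ge\varepsilon_2n$, and call a part of $G$ safe if all its non-experts are. Thus fewer than $k$ safe vertices get the label `0', where $k$ is a constant.

We claim that \emph{$J$, $O$ and at least one of $I,P$ are safe}. Recall that $r=q+\varepsilon_1\le1/2$. A non-expert $v\in J\cup O$ has $p_{uv}\ge r$ for every expert $u\notin D$. As $qa=b$ and $\varepsilon_1a\ge\varepsilon_1\mu n/2\ge dn$, we get
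\begin{equation}\label{average}
m(v)\ge r(a-dn)-b=\varepsilon_1a-rdn\ge dn/2\ge\varepsilon_2n.
\end{equation}
Next take non-experts $v\in I$ and $w\in P$. Every expert $u\notin D$ has $(p_{uv}+p_{uw})/2\ge r$, because both probabilities equal $r$ if $u\in J$, and otherwise one of them equals $1$. So~\eqref{average} also holds with $(m(v)+m(w))/2$ on the left, and $v$ and $w$ cannot both be unsafe. This proves the claim.

Let $Z$ be the set of vertices with final label `0', and suppose that $|Z|\ge n/2$. Then $P$ is not safe, since otherwise
$$|Z|\le|\E_0|+|I|+|D|+k=(\mu+d)n+k<n/2.$$
Hence $I,J,O$ are safe. This gives $|Z\setminus D|\le|\E_0|+|P|+k=(1-d)n/2+k$, and so $|Z\cap D|\ge dn/2-k$.

A leaf in $Z\cap D$ either lies in $\E_0$ or has copied the label `0' from its neighbour in $J$. That neighbour lies in $\E_0$ or is one of the fewer than $k$ safe vertices in $Z$. Distinct leaves have distinct neighbours, and $\E_1$ is disjoint from $Z$, so
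$$|\E_0\cap(J\cup D)|\ge dn/2-2k\qquad\text{and}\qquad|\E_1\cap D|\le dn/2+k.$$
Now let $v$ be any non-expert in $P$. It has $p_{uv}\ge q-\varepsilon_2$ for experts $u\notin D$, and $p_{uv}\le1/2$ for $u\in J\cup D$. Therefore
$$m(v)\ge(q-\varepsilon_2)\Big(a-\frac{dn}2-k\Big)-b+\frac12\Big(\frac{dn}2-2k\Big)
\ge\Big(\frac12-q\Big)\frac{dn}2-\varepsilon_2n-2k\ge\varepsilon_2n,$$
where the last step uses $(1/2-q)d/2>2\varepsilon_2$. So $P$ is safe after all, a contradiction.
\end{proof}

For the non-iterative model we use the same experts as~\cite[Lem.~2.4]{PR}.

\begin{lemma}\label{nonrobust}
Under~\eqref{parameters}, whp $G$ is such that the non-iterative strong adversary can succeed with probability at least $1/2$.
\end{lemma}

\begin{proof}
Take $\E_1=I$ and $\E_0=O$. Each $v\in P$ has $m(v)=(q-\varepsilon_2)a-b=-\varepsilon_2a$. By Theorem~\ref{hoeffding}, the probability that some $v\in P$ has $\Delta(v)\ge0$ is at most $ne^{-2\varepsilon_2^2a^2/n}\to0$. So whp all $(1-d)n/2$ vertices of $O\cup P$ are labeled `0'. As $J$ contains no expert, all $dn$ leaves toss coins. By symmetry, with probability at least $1/2$ at least half of them get the label `0', and then the adversary succeeds.
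\end{proof}

This completes the proof of Theorem~\ref{main}. We finish with the graph $H$.

\begin{proof}[Proof of Theorem~\ref{explicit}]
Write $g=a-b=2\delta\mu n$ and $A^+=A\cup\{x\}$, so that $|A^+|=g+3$. Since $a/n<1/2$ and $b/n<1/4$ are constants, for large $n$ we have
$$|B|\ge\max\{|A^+|,\,n/4\}\qquad\text{and}\qquad|C|=\lfloor n/2\rfloor-a+2b-2\ge2b.$$
Let $W$ be the set of \emph{non-experts} with final label `0'. The adversary succeeds exactly if $|W|>|B|$. A non-expert in $B$ is adjacent to precisely the experts outside $A^+$, so its margin is
$$\beta:=g-|\E_1\cap A^+|+|\E_0\cap A^+|.$$

In the non-iterative model, put the $g+1$ vertices of $A\setminus\{y\}$ into $\E_1$ and place the other $2b-1$ experts in $C$. Then $\beta=-1$, so $B\subseteq W$. The vertex $x$ has no expert neighbour and joins $W$ with probability $1/2$.

In the iterative model, consider any choice of experts and suppose that $|W|>|B|$. Non-experts in $C$ have margin at least $g-1>0$, so $W\subseteq A^+\cup B$. As $|A^+|\le|B|$, the set $W$ meets $B$, and hence $\beta\le0$. Thus $A^+$ contains at least $g$ experts and at most three vertices of $W$. It follows that $|W\cap B|\ge|B|-2$, so $B\cup\{x\}$ contains at most three experts. Every non-expert in $A$ then has margin at least $g-3>0$, which leaves only $W=B\cup\{x\}$.

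In particular, $x$ has copied the label `0' from $y$. Since $y\notin W$, we have $y\in\E_0$. Neither $x$ nor $y$ lies in $\E_1$, so $\beta\ge g-(g+1)+1=0$, and therefore $\beta=0$. Consequently, in the first round every vertex of $B$ faced a tie among at least $a+b-|A^+|=2b-3>0$ experts, tossed its coin, and obtained `0'. Whatever the choice of experts, success thus requires all $|B|$ coins to show `0', which has probability $2^{-|B|}$.
\end{proof}

\end{document}
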